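\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\begin{document}
\title{Affine LPV systems: realizability signal by signal and
hyperplane covers of the scheduling set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the existence of affine LPV realizations of discrete-time
input-output maps which admit a convolution representation. The known
criterion asks for finite rank of a Hankel-matrix which combines all
scheduling signals. We show that it is enough to have a
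finite-dimensional linear time-varying realization along each signal
separately, provided that the scheduling set is not contained in two
hyperplanes. For every other scheduling set this is false. For
example, three values of a scalar parameter suffice and two do not.
We also determine when the time-varying order $\nu$ bounds the affine
state dimension. If the least number of hyperplanes covering the
scheduling set is a finite $\kappa\ge4$, then there is a bound for
$\nu\le2\kappa-5$ and there is none for $\nu\ge2\kappa-2$. If there
is no finite cover, we give an explicit bound. Finally, for scheduling
sets with non-empty interior, realizability can be tested along one
explicit signal generated by a scalar recursion.
\end{abstract}

\section{Introduction}
This paper is about the existence of discrete-time affine linear
parameter-varying (\emph{ALPV}) realizations with zero initial state.
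Petreczky, Merc\`ere and T\'oth \cite{PMT} proved that an input-output
map $f$ has such a realization if and only if it has a generalized
convolution representation (\textbf{GCR}) and its Hankel-matrix $H_f$
has finite rank. The matrix $H_f$ pairs every past of the scheduling
signal with every future.

Once the scheduling signal is fixed, an ALPV becomes a linear
time-varying (\emph{LTV}) system. We ask about the converse.
\begin{itemize}
\item Suppose that $f$ has an LTV realization along each scheduling
signal, and that nothing is known about the relation between these
realizations. Does $f$ have an ALPV realization?
\item Does the dimension of the LTV realizations bound that of a
minimal ALPV realization?
\item Can one explicit signal take the place of all signals?
\end{itemize}
The answers depend on the least number $\kappa$ of hyperplanes through
the origin which cover the scheduling set $\PP\subseteq\RR^D$. As in
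\cite{PMT}, we assume that $\PP$ spans $\RR^D$, so that
$2\le\kappa\le\infty$. For maps with a \textbf{GCR} we prove the
following.
\begin{itemize}
\item If $\kappa\ge3$, then $f$ has an ALPV realization if and only if
the ordinary time-varying Hankel-matrix of each single signal has
finite rank. No common bound on these ranks is assumed. For every set
with $\kappa=2$ the criterion fails (Theorem \ref{th:exist}).

\item Let $\nu$ be the supremum of these ranks. If
$4\le\kappa<\infty$, then for fixed numbers of inputs and outputs the
minimal ALPV dimension is bounded over all maps with
$\nu\le2\kappa-5$. It is unbounded over the maps with
$\nu\le2\kappa-2$. If $\kappa=\infty$, it is at most
$D^2+D^4+\cdots+D^{2\nu}$ (Theorem \ref{th:dim}).

\item If $D\ge2$ and $\PP$ has non-empty interior, then one signal
built from $\cos(D^t)$ tests realizability. For one output, the
resulting dimension bound is optimal for this signal up to the factor
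$D/(D-1)$ (Theorem \ref{th:one}).
\end{itemize}

\textbf{Motivation and novelty}
Our main result is Theorem \ref{th:exist}. It weakens the rank
hypothesis of the existence theorem of \cite{PMT}, and it identifies
exactly the scheduling sets for which this is possible. The LTV
matrices may depend on the whole scheduling signal in an arbitrary way,
even discontinuously or non-causally. When $\kappa\ge3$, this freedom
yields no new maps with a \textbf{GCR}.

The result includes finite scheduling sets, that is, switched systems
whose modes are linear combinations of $D$ basic modes. For $D\ge2$,
any $2D-1$ points in general position suffice, and no smaller set
does. Arguments based on generic scheduling values do not apply to
such sets. We use instead an inductive construction of a signal, in
which each step imposes only two multilinear conditions. We are not
aware of an earlier criterion of this kind for finite sets.

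\textbf{Relationship with existing work}
The rank criterion of \cite{PMT} goes back to the theory of
recognizable series \cite{Fliess}, state-affine systems \cite{Son79}
and switched systems \cite{PBS}. It was extended to continuous time in
\cite{PTM17}. Finite Hankel rank is still the existence condition in
the recent theory of stable realizations \cite{PORD}.

The closest earlier results characterize realizability by polynomial
input-output equations \cite{Son79,PMT,PTM23a}, or by a uniform bound
on the ranks of Jacobian matrices \cite{Son26}. A vanishing minor of a
time-varying Hankel-matrix is a polynomial relation between impulse
responses. Hence, for open $\PP$, the qualitative part of our result
is close to these theorems. For $\kappa<\infty$ the equation criterion
is false, as we show in \S\ref{sec:main}.

Realizations with meromorphic and dynamic dependence on the scheduling
were studied in \cite{Toth}. By \cite{PTM23b}, they save no states
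over a minimal affine realization of the same behavior if the
scheduling set is convex with non-empty interior and the state matrix
is invertible on it. It is noted there that a trade-off exists
otherwise. Theorem \ref{th:dim} quantifies the trade-off for
input-output maps, without invertibility and for arbitrary dependence.

We borrow several tools. Lemma \ref{lem:ltv} is classical \cite{DV}.
The condition $\kappa\ge3$ is the complement property of real phase
retrieval \cite{BCE}. Working modulo finite rank is familiar from the
study of locally linearly dependent operators \cite{BS}. Rational rank
decompositions of matrices of multilinear forms are used in \cite{CM}.
The digit expansions behind Theorem \ref{th:one} come from the theory
of regular sequences and Mahler equations \cite{Becker}.

\textbf{Outline}
In \S\ref{sec:lpv} we recall ALPVs and the known existence theorem.
In \S\ref{sec:ltv} we relate them to LTV systems. The main results are
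in \S\ref{sec:main}, and \S\ref{sec:one} treats deterministic signals.
The longer proofs are in the appendix.

\textbf{Notation}
We put $\NN=\{0,1,\dots\}$ and $Q=\{1,\dots,D\}$. The set of non-empty
words over $Q$ is $Q^+$, and $|v|$ is the length of $v$. Let $T$ be
the real algebra of polynomials in the non-commuting variables
$e_1,\dots,e_D$. Its homogeneous part of degree $d$ is $T_d$, and
$T_+=\bigoplus_{d\ge1}T_d$. We identify $T_1$ with $\RR^D$, and write
$e_v=e_{q_1}\cdots e_{q_d}$ for $v=q_1\cdots q_d$. Linear maps on
$T_d$ are thus the same as multilinear maps on $(\RR^D)^d$. For a
signal $p$ with values in $\RR^D$ we set
\[ p[s,t]=p(s)p(s+1)\cdots p(t)\in T,\qquad p[s,s-1]=1. \]
The rank of an infinite matrix is the supremum of the ranks of its
finite sub-matrices. All hyperplanes contain the origin.

\section{Discrete-time LPV systems}\label{sec:lpv}
\begin{Definition}
An ALPV of dimension $n$ is a system
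\begin{equation}\label{eq:alpv}
\begin{aligned}
x(t+1)&=A(p(t))x(t)+B(p(t))u(t),\quad x(0)=0,\\
y(t)&=C(p(t))x(t),
\end{aligned}
\end{equation}
with $x(t)\in\RR^n$, $u(t)\in\RR^m$, $y(t)\in\RR^r$ and
$p(t)\in\PP\subseteq\RR^D$, where $A,B,C$ are linear matrix-valued
functions on $\RR^D$.
\end{Definition}
Affine dependence is the case $\PP\subseteq\{p\mid p_1=1\}$.
\begin{Assumption}
Throughout the paper, $\PP$ spans $\RR^D$.
\end{Assumption}
An \emph{input-output map} $f$ assigns an output $y(t)\in\RR^r$ to
each sequence $(p(0),u(0))\cdots(p(t),u(t))$ over $\PP\times\RR^m$.
It is \emph{scalar} if $m=r=1$. An ALPV \emph{realizes} $f$ if it
produces the same outputs.
\begin{Definition}[Convolution representation]
The map $f$ has a \textbf{GCR} if there is a linear map
$S:T\to\RR^{r\times m}$, zero on $T_0\oplus T_1$, such that
\[ y(t)=\sum_{s=0}^{t-1}S(p[s,t])u(s). \]
In this case the Hankel-matrix of $f$ and its rank are
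\[ H_f=[S(e_we_v)]_{v,w\in Q^+},\qquad n(f)=\rank H_f. \]
\end{Definition}
These are the notions of \cite{PMT}, up to the order of rows and
columns. Since $\PP$ spans, $f$ determines $S$, and every such $S$
defines a map $f$. The system \eqref{eq:alpv} realizes $f$ exactly when
\begin{equation}\label{eq:markov}
S(x_0\cdots x_k)=C(x_k)A(x_{k-1})\cdots A(x_1)B(x_0)
\end{equation}
for all $k\ge1$ and $x_0,\dots,x_k\in\RR^D$.
\begin{Theorem}[\cite{PMT}]\label{th:old}
A map $f$ has an ALPV realization if and only if it has a \textbf{GCR}
and $n(f)<\infty$. The minimal dimension is then $n(f)$.
\end{Theorem}
We also use the following form of Fliess' theorem \cite{Fliess}. If
the coefficients $S(e_v)$ lie in an arbitrary field and their
Hankel-matrix has finite rank, then \eqref{eq:markov} holds on basis
vectors with finite matrices over that field.

\section{Relationship between time-varying systems and ALPVs}
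\label{sec:ltv}
In this section $f$ has a \textbf{GCR}.
\begin{Definition}[Realization along a signal]
An \emph{LTV realization of $f$ along $p\in\PP^\NN$} of dimension
$\nu$ is a system
\[ x(t+1)=\hat A(t)x(t)+\hat B(t)u(t),\quad y(t)=\hat C(t)x(t), \]
with $x(t)\in\RR^\nu$ and $x(0)=0$, which produces the outputs of $f$
for this $p$ and all $u$. The matrix sequences are arbitrary.
\end{Definition}
\begin{Definition}[Hankel-matrix of a signal]
For $p\in\PP^\ZZ$ let
\[ H_f(p)=[S(p[s,t])]_{t\ge0>s},\qquad
   \nu(f)=\sup_{p\in\PP^\ZZ}\rank H_f(p). \]
For $p\in\PP^\NN$ and $c\ge1$ let
$H_f^c(p)=[S(p[s,t])]_{t\ge c>s\ge0}$. In both matrices $t$ indexes
the block rows.
\end{Definition}
By multilinearity, $\nu(f)\le n(f)$.
\begin{Lemma}\label{lem:ltv}
The map $f$ has an LTV realization of dimension $\nu$ along
$p\in\PP^\NN$ if and only if $\rank H_f^c(p)\le\nu$ for all $c$.
\end{Lemma}
\begin{proof}
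Given a realization, $H_f^c(p)$ factors through $x(c)$. Conversely,
let $x(c)$ be $H_f^c(p)$ applied to $u(0),\dots,u(c-1)$. The output
$y(c)$ is the first block of $x(c)$. The vector $x(c+1)$ is obtained by
deleting that block and adding $[S(p[c,t])u(c)]_{t>c}$. It remains to
embed the column space of each $H_f^c(p)$ in $\RR^\nu$.
\end{proof}
Thus $\nu(f)$ is the least LTV dimension which suffices for all signals.

We call $p\in\PP^\NN$ \emph{rich} if for each $k$ the tuples
$(p(t),\dots,p(t+k))$, $t\in\NN$, are dense in $\PP^{k+1}$. A rich
signal is obtained by concatenating all finite sequences from a
countable dense subset of $\PP$.
\begin{Definition}[Covering number]
We denote by $\kappa$ the least number of hyperplanes whose union
contains $\PP$, and put $\kappa=\infty$ if there is no finite cover.
\end{Definition}
Let $D\ge2$. If $\PP$ consists of $N\ge D$ points, any $D$ of which
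are independent, then $\kappa=\lceil N/(D-1)\rceil$. In particular,
$\kappa=2$ for $\PP=\{e_1,\dots,e_D\}$, and $\kappa=N$ for affine
dependence on a scalar parameter with $N$ values. If $\PP$ has interior
points in $\RR^D$ or in $\{p\mid p_1=1\}$, then $\kappa=\infty$.

The covering number enters the proofs through the next lemma.
\begin{Lemma}\label{lem:avoid}
Consider finitely many, and fewer than $\kappa$, non-zero multilinear
maps with values in real vector spaces. Suppose that the arguments of
each map are some of the variables $x_1,\dots,x_k\in\RR^D$. Then there
is a point of $\PP^k$ at which none of the maps vanishes.
\end{Lemma}
\begin{proof}
For each map which involves $x_1$, the values of $x_1$ that make it
identically zero in the other variables form a proper subspace. Choose
$x_1\in\PP$ outside these subspaces, and continue with $x_2,\dots,x_k$.
\end{proof}

\section{Realization theory signal by signal}\label{sec:main}
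\begin{Theorem}[Main result on existence]\label{th:exist}
Let $\kappa\ge3$. For a map $f$ with a \textbf{GCR} the following are
equivalent.
\begin{enumerate}
\item $f$ has an ALPV realization.
\item $f$ has an LTV realization along each $p\in\PP^\NN$, of a
dimension which may depend on $p$.
\item $f$ has an LTV realization along one rich signal.
\item $\rank H_f(p)<\infty$ for each $p\in\PP^\ZZ$.
\end{enumerate}
If $\kappa=2$, there is a scalar map with a \textbf{GCR} and
$\nu(f)\le1$ which satisfies 2)--4) but not 1).
\end{Theorem}

Polynomial input-output equations cannot replace these conditions when
$\kappa<\infty$. Indeed, let the linear forms $c_1,\dots,c_\kappa$
define a minimal cover, and put
$S(x_0\cdots x_k)=c_1(x_0)\cdots c_1(x_k)/k!$. The outputs satisfy
$(c_2\cdots c_\kappa)(p(t))\,y(t)=0$, and the coefficient is not
identically zero on $\PP$. However, \eqref{eq:markov} cannot hold,
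since it would make $\sum_k\zeta^k/k!$ a rational function.

We prove the theorem through two lemmas. For later use we state them
for a field $\KK\supseteq\RR$ and an $\RR$-linear map $S:T\to\KK$,
with ranks taken over $\KK$. We call $S$ \emph{locally finite} if
$[S(p[s,t])]_{t\ge0>s}$ has finite rank for each $p\in\PP^\ZZ$.

A \emph{window} is a sequence $p(-a),\dots,p(b-1)$ in $\PP$, where
$a,b\ge0$. Its \emph{product} is $\pi=p[-a,b-1]$. Let $G$ be a
nonsingular sub-matrix of $[S(p[s,t])]_{b>t\ge0>s\ge-a}$, with rows
$t_1,\dots,t_N$ and columns $s_1,\dots,s_N$. We allow $N=0$. For
$\xi,\eta\in T_+$ form the column $\gamma(\xi)=[S(\xi\,p[-a,t_l])]_l$
and the row $\rho(\eta)=[S(p[s_l,b-1]\,\eta)]_l$, and put
\begin{equation}\label{eq:delta}
\Delta(\xi,\eta)=\det\begin{bmatrix}G&\gamma(\xi)\\
\rho(\eta)&S(\xi\pi\eta)\end{bmatrix}.
\end{equation}
The key fact is that $\Delta$ is bilinear, whatever the size of $G$.
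\begin{Definition}[Closed window]
A window is \emph{closed} if $\Delta=0$ on $T_+\times T_+$ for some
choice of $G$.
\end{Definition}
\begin{Definition}[Thin family]
A family $\JJ$ of subspaces $\JJ_d\subseteq T_d$, $d\in\NN$, is
\emph{thin} if $\JJ_0=0$ and the following holds. For every
$\pi\in T_d\setminus\JJ_d$ and all $i,j\ge0$ there are $w\in Q^j$ and
$v\in Q^i$ with $e_w\pi e_v\notin\JJ_{d+i+j}$.
\end{Definition}
For homogeneous elements we omit the degree and write $\pi\notin\JJ$.
\begin{Lemma}\label{lem:closed}
Let $S$ be locally finite, and let $\JJ^1,\dots,\JJ^c$ be thin, where
$c+1<\kappa$. Then there is a closed window whose product lies in none
of the $\JJ^l$.
\end{Lemma}
\begin{proof}
Start with the empty window and the empty matrix $G$. Suppose that the
current product $\pi$ lies in no $\JJ^l$ and that $\Delta\ne0$. Then
for some $i,j\ge1$ the multilinear map
$\Delta(x_1\cdots x_j,z_1\cdots z_i)$ is non-zero. By thinness, so are
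the $c$ maps
\[ x_1\cdots x_j\,\pi\,z_1\cdots z_i \bmod \JJ^l . \]
By Lemma \ref{lem:avoid}, all $c+1$ maps are non-zero at some point of
$\PP^{j+i}$. Extend the window by these $x$'s on the left and these
$z$'s on the right. The new product lies in no $\JJ^l$, and the matrix
in \eqref{eq:delta} serves as the new $G$.

If this process never stopped, the windows would define a signal in
$\PP^\ZZ$ whose Hankel-matrix has nonsingular sub-matrices of every
size. This contradicts local finiteness.
\end{proof}
\begin{Lemma}\label{lem:finite}
If $\kappa\ge3$ and $S$ is locally finite, then
$[S(e_we_v)]_{v,w\in Q^+}$ has finite rank.
\end{Lemma}
\begin{proof}
Put $H_\pi=[S(e_w\pi e_v)]_{v,w\in Q^+}$, and let $\JJ_d$ be the set of
$\pi\in T_d$ with $\rank H_\pi<\infty$. This is a subspace. Suppose
that $H_1$ has infinite rank, so that $\JJ_0=0$.

Delete from $H_\pi$ the finitely many rows with $|v|\le i$ and columns
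with $|w|\le j$. What remains consists of the $D^{i+j}$ blocks
$H_{e_{w'}\pi e_{v'}}$ with $w'\in Q^j$ and $v'\in Q^i$. If $H_\pi$ has
infinite rank, then so does one of these blocks. Hence $\JJ$ is thin.

Lemma \ref{lem:closed} with $c=1$ gives a closed window with product
$\pi\notin\JJ$. But $\Delta=0$ means
$S(\xi\pi\eta)=\rho(\eta)G^{-1}\gamma(\xi)$. So $H_\pi$ has finite
rank, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
The implications 1)$\Rightarrow$2)$\Rightarrow$3) are clear. Assume 3)
with dimension $\nu$. A minor of $H_f(p)$ of size $\nu+1$ is a
continuous function of finitely many values of $p$. By Lemma
\ref{lem:ltv} it vanishes on a dense set, and hence everywhere. This
gives 4).

Assume 4). Lemma \ref{lem:finite} applies to each of the $mr$ entries
of $S$. Hence $n(f)<\infty$, and Theorem \ref{th:old} gives 1).

Now let $\kappa=2$. Choose non-zero linear forms $\alpha,\beta$ with
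$\alpha\beta=0$ on $\PP$, and put
\[ S(x_0\cdots x_k)=\alpha(x_0)\beta(x_1)\cdots\beta(x_k)/k!,
\qquad k\ge1. \]
If two columns $s<s'$ of $H_f(p)$ were non-zero, then
$\beta(p(s'))\ne0$ and $\alpha(p(s'))\ne0$, which is impossible. Thus
$\nu(f)\le1$, and 2)--4) hold by Lemma \ref{lem:ltv}. Take $x,z$ with
$\alpha(x)=\beta(z)=1$. A realization would give
$C(z)A(z)^{k-1}B(x)=1/k!$ for all $k\ge1$, and again the exponential
function would be rational.
\end{proof}

We turn to the dimension of a minimal realization. Write
$\psi(z)=(1,z,\dots,z^{D-1})^T$.
\begin{Theorem}[Dimension]\label{th:dim}
All maps below are assumed to have a \textbf{GCR}.
\begin{enumerate}
\item If $4\le\kappa<\infty$, there is a constant $c_\PP$ such that
$\nu(f)\le2\kappa-5$ implies $n(f)\le mr\,c_\PP$.
\item If $\kappa<\infty$, there are scalar realizable maps with
$\nu(f)\le2\kappa-2$ and arbitrarily large $n(f)$.
\item If $\kappa=\infty$ and $\nu(f)\le\nu$, then for all $m$ and $r$
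\[ n(f)\le D^2+D^4+\cdots+D^{2\nu}. \]
\item For $\PP=\psi(\RR)$, which has $\kappa=\infty$, and every
$\nu\ge1$, there is a scalar map with $\nu(f)\le\nu$ and
$n(f)\ge\lceil D/2\rceil^{2\nu}$.
\end{enumerate}
\end{Theorem}
The proof is in the appendix. Theorems \ref{th:exist} and \ref{th:dim}
divide the scheduling sets into three classes. For $\kappa=2$, finite
$\nu(f)$ does not imply realizability. For $3\le\kappa<\infty$ it does,
but no finite-valued function of $\nu(f)$ bounds $n(f)$. For
$\kappa=\infty$ there is such a function, and by 4) the exponent $2\nu$
cannot be lowered for the class as a whole.

\section{Realizability along a deterministic signal}\label{sec:one}
A rich signal approximates every finite scheduling sequence. In this
section we use signals whose whole future is determined by one value.
\begin{Theorem}\label{th:one}
Let $D\ge2$, let $\phi$ be a real polynomial of degree at least $D$,
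and let $\theta(t+1)=\phi(\theta(t))$ be an orbit with infinitely many
points. Let $M$ be an invertible matrix such that
$p(t)=M\psi(\theta(t))\in\PP$ for all $t\in\NN$.
\begin{enumerate}
\item A map $f$ with a \textbf{GCR} has an ALPV realization if and
only if it has an LTV realization along $p$. If the latter has
dimension $\nu\ge1$, then
\[ n(f)\le r(D+D^2+\cdots+D^{2\nu}). \]
\item If $\theta(t)=\cos(D^t)$, then for every $\nu\ge1$ there is a
scalar map with a \textbf{GCR}, an LTV realization of dimension $\nu$
along $p$, and $n(f)\ge D^{2\nu}$.
\end{enumerate}
\end{Theorem}
The proof is in the appendix. The sequence $\cos(D^t)$ is an orbit of
the Chebyshev polynomial of degree $D$. Its terms are distinct, because
the period of the cosine is irrational. A suitable $M$ exists whenever
$\PP$ has interior points in $\RR^D$ or in $\{p\mid p_1=1\}$. Take a
non-zero interior point as the first column, and complete it to a basis
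by short vectors, which in the second case have first coordinate zero.

The degree condition is necessary. If $\deg\phi<D$, then
$\phi(\theta(t))-\theta(t+1)=0$ has the form $g(p(t),p(t+1))=0$ with a
non-zero bilinear form $g$. For a non-zero linear form $\beta$, the
coefficients $g(x_0,x_1)\beta(x_2)\cdots\beta(x_k)/k!$ define a map
which is zero along $p$ and has no ALPV realization.

\section{Conclusion}
For maps with a convolution representation, time-varying realizability
along each signal implies affine LPV realizability exactly when the
scheduling set is not contained in two hyperplanes. The covering number
also governs the state dimension.

Some quantitative questions remain open. The constant $c_\PP$ is not
explicit. Theorem \ref{th:dim} does not decide boundedness for the two
orders $2\kappa-4$ and $2\kappa-3$ when $\kappa\ge4$, nor for the orders
$1,2,3$ when $\kappa=3$. We also do not know whether the exponent
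$2\nu$ in Theorem \ref{th:dim} is optimal for open scheduling sets.

\appendix
\section{Technical proofs}
\begin{proof}[Proof of Theorem \ref{th:dim}, part 1]
It suffices to treat scalar maps and then add the bounds for the $mr$
entries. Suppose that there are scalar maps $f_k$, with coefficient
maps $S_k$, such that $\nu(f_k)\le2\kappa-5$ and $n(f_k)\ge k$. Fix a
non-principal ultrafilter on $\NN$. The phrase ``for almost all $k$''
refers to it.

\emph{Step 1: comparison with systems of fixed dimension.}
Let $\KK$ be the field of real sequences modulo equality for almost all
$k$, and let $S(\xi)\in\KK$ be the class of $(S_k(\xi))_k$. Along every
$p\in\PP^\ZZ$, all Hankel minors of $S$ of size $2\kappa-4$ vanish. So
$S$ is locally finite. By Lemma \ref{lem:finite} and Fliess' theorem,
$S$ satisfies \eqref{eq:markov} with matrices over $\KK$ of some
dimension $n_0\ge1$.

Representatives of these matrices give real ALPVs of dimension $n_0$,
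with coefficient maps $S_k^0$. For each fixed $\xi$ we have
$S_k(\xi)=S_k^0(\xi)$ for almost all $k$. On the other hand,
$S_k\ne S_k^0$ for $k>n_0$. Let $\ell_k$ be the least degree in which
they differ, and let $g_k\ne0$ be their difference on $T_{\ell_k}$. For
every $L$ we have $\ell_k>L$ for almost all $k$.

\emph{Step 2: two thin families.}
For $\pi\in T_d$, write $\pi\in\cR_i$ if $g_k$ vanishes on
$T_{\ell_k-d-i}\,\pi\,T_i$ for almost all $k$. Write $\pi\in\cL_j$ if
$g_k$ vanishes on $T_j\,\pi\,T_{\ell_k-d-j}$ for almost all $k$. In each
degree these conditions define subspaces. There are finitely many words
of each length, so for all $i,i',j\ge0$
\begin{equation}\label{eq:R}
\pi\in\cR_{i+i'}\iff e_w\pi e_v\in\cR_{i'}\ \
\forall w\in Q^j,\ v\in Q^i.
\end{equation}
The symmetric statement holds for $\cL$.

Let $\JJ^R$ consist of the $\pi$ which lie in $\cR_i$ for all large
$i$, and define $\JJ^L$ likewise. Both families are thin, by
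\eqref{eq:R} and $g_k\ne0$. Since $\kappa\ge4$, Lemma \ref{lem:closed}
gives a window $W_0$ which is closed for $S$, with a matrix $G$, and
whose product lies outside $\JJ^R$ and $\JJ^L$.

For almost all $k$, the window $W_0$ is also closed for $S_k^0$, with
the same rows and columns. Indeed, $\det G\ne0$ transfers to almost all
$k$. So do the finitely many equations $\Delta(e_w,e_v)=0$ with
$1\le|w|,|v|\le n_0$. For an ALPV, $\Delta(e_w,e_v)$ is bilinear in the
vector $A\cdots AB$ belonging to $w$ and the row $CA\cdots A$ belonging
to $v$. In dimension $n_0$, the spans of these vectors and rows are
attained by words of length at most $n_0$. Hence $\Delta=0$ for
$S_k^0$.

\emph{Step 3: extending the window.}
Denote the current window by $p(-a),\dots,p(b-1)$ and its product by
$\pi$.

First extend it to the right $\kappa-3$ times, as follows. Since
$\pi\notin\JJ^R$, there is $i\ge1$ with $\pi\notin\cR_i$. By
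\eqref{eq:R} and thinness, $\pi z_1\cdots z_i$ is a non-zero
multilinear map modulo each of $\cR_0$, $\JJ^R$ and $\JJ^L$. Lemma
\ref{lem:avoid} gives $z_1,\dots,z_i\in\PP$ which avoid all three.
Append them and record the new last time. We obtain times
$t_1<\dots<t_{\kappa-3}$ to the right of $W_0$ with
\begin{equation}\label{eq:right}
p[-a,t_l]\notin\cR_0,\qquad l=1,\dots,\kappa-3.
\end{equation}

Next extend the window to the left $\kappa-1$ times. Choose $j\ge1$
with $\pi\notin\cL_j$. Prepend $j$ points of $\PP$ so that the new
product lies outside $\cL_0$ and $\JJ^L$, and so that \eqref{eq:right}
holds with the new $a$. This asks for $2+(\kappa-3)<\kappa$ non-zero
multilinear maps not to vanish, so Lemma \ref{lem:avoid} applies.
Recording the new first times, we obtain $s_1>\dots>s_{\kappa-1}$ to
the left of $W_0$ with
\begin{equation}\label{eq:left}
p[s_l,b-1]\notin\cL_0,\qquad l=1,\dots,\kappa-1.
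\end{equation}

\emph{Step 4: a large minor.}
Fix one $k$ such that $\ell=\ell_k>a+b$, the window $W_0$ is closed for
$S_k^0$, and all the forms $\xi\mapsto g_k(\xi\,p[-a,t_l])$ and
$\eta\mapsto g_k(p[s_l,b-1]\,\eta)$ are non-zero. By \eqref{eq:right}
and \eqref{eq:left}, almost all $k$ qualify.

Apply Lemma \ref{lem:avoid} separately on the two sides of the window,
to $\kappa-3$ and to $\kappa-1$ forms. This extends the window to a
signal $p\in\PP^\ZZ$ with $g_k(p[s,t])\ne0$ on each of the intervals
\[ [s,t]=[t_l-\ell+1,\,t_l],\qquad [s,t]=[s_l,\,s_l+\ell-1]. \]
These $2\kappa-4$ intervals are distinct, and each extends beyond $W_0$
on both sides.

Consider the sub-matrix of $H_{f_k}(p)$ formed by the rows and columns
of $G$ and by the rows $t$ and columns $s$ of these intervals. An entry
in a row or column of $G$ involves a product of degree less than
$\ell$. It is therefore the same for $S_k$ and $S_k^0$. For $S_k^0$ the
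Schur complement of $G$ is zero, because $W_0$ is closed. Hence for
$S_k$ it equals $[(S_k-S_k^0)(p[s,t])]$. If the intervals are ordered
from left to right, this matrix is triangular, with the non-zero values
of $g_k$ on its diagonal. Thus $\nu(f_k)\ge2\kappa-4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dim}, part 2]
Let $c_1,\dots,c_\kappa$ be non-zero linear forms whose product
vanishes on $\PP$. For even $k$ and a map
$\iota:\{0,\dots,k\}\to\{1,\dots,\kappa\}$, put
\[ S(x_0\cdots x_k)=\prod_{\tau=0}^kc_{\iota(\tau)}(x_\tau), \]
and let $S$ vanish in all other degrees. Then $n(f)<\infty$. Choose
$z\in\RR^D$ with all $c_l(z)\ne0$. In any realization,
$C(z)A(z)^{j-1}B(z)$ is non-zero exactly for $j=k$. Hence $n(f)\ge k$.

Split $\{-k,\dots,-1\}$ into its left and right halves. We claim that
for large $k$ there is an $\iota$ with the following property. For any
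$s_1<\dots<s_\kappa$ in the same half, there is a
$\tau\in\bigcap_l[s_l,s_l+k]$ such that the values $\iota(\tau-s_l)$
are all distinct.

Choose $\iota$ uniformly at random and fix the $s_l$. There are at
least $k/2$ candidates $\tau$. Each set
$\{\tau-s_1,\dots,\tau-s_\kappa\}$ meets fewer than $\kappa^2$ of the
others, so at least $k/(2\kappa^2)$ of these sets are pairwise
disjoint. They succeed independently, each with probability at least
$\kappa^{-\kappa}$. The probability that some choice of the $s_l$ fails
is thus at most
$k^\kappa(1-\kappa^{-\kappa})^{k/(2\kappa^2)}$, which tends to zero.
This proves the claim.

For such an $\iota$, the only possibly non-zero entries of $H_f(p)$ are
$S(p[s,s+k])$ with $-k\le s<0$. The product of any $\kappa$ of them
from the same half contains a factor
$(c_1\cdots c_\kappa)(p(\tau))=0$. So at most $2\kappa-2$ entries are
non-zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dim}, part 3]
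The set $\PP$ is a finite union of Zariski irreducible subsets. Since
$\kappa=\infty$, one of them, say $\PP_0$, spans $\RR^D$. Finite powers
of $\PP_0$ are irreducible, so the polynomial functions on $\PP_0^\ZZ$
form an integral domain. Let $K$ be its field of fractions, and let
$K_{s,t}$ be the subfield generated over $\RR$ by the coordinates of
$p(s),\dots,p(t)$. The time shift is an automorphism of $K$. We regard
$H=[S(p[s,t])]_{t\ge0>s}$ as a matrix over $K$. It has some rank
$\mu\le\nu$.

\emph{Elimination.}
Order the rows by increasing $t$ and the columns by decreasing $s$.
Take as pivot the first non-zero entry of the first non-zero column.
Subtract $\lambda_1\omega_1$, where $\lambda_1$ is the pivot column and
$\omega_1$ is the pivot row divided by the pivot. This lowers the rank
by one. Repeating the step gives
\begin{equation}\label{eq:lu}
H=\sum_{l=1}^{\mu}\lambda_l\omega_l .
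\end{equation}
A step changes an entry only if neither its row nor its column precedes
that of the pivot. By induction, the entries in block $(t,s)$ always
stay in $K_{s,t}$. Let the $l$th pivot lie in block $(i_l-1,-j_l)$.
Then $\lambda_l$ involves no $p(\tau)$ with $\tau<-j_l$, and $\omega_l$
involves no $p(\tau)$ with $\tau\ge i_l$.

\emph{Position of the pivots.}
A row without a pivot is reduced to zero by subtracting combinations
of earlier rows of $H$. Exactly $\mu$ rows of $H$ are independent of
the earlier ones, so these are the pivot rows. Suppose that block row
$t$ is a combination of earlier block rows. Shifting time by one and
omitting one block column shows that the same holds for block row
$t+1$. Hence the block rows containing pivots form an initial segment,
and the $l$th smallest of $i_1,\dots,i_\mu$ is at most $l$. The same
argument applies to the columns and to $j_1,\dots,j_\mu$. By the
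Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{l=1}^\mu D^{i_l+j_l}\le\sum_{l=1}^{\nu}D^{2l}.
\end{equation}

\emph{Evaluation.}
Fix $L>\nu$ and truncate \eqref{eq:lu} to $-L\le s<0\le t<L$. Write
the finitely many entries of $\lambda_l,\omega_l$ as quotients of
polynomials in the variables just described. For $-L\le\tau<L$ choose
a basis $x_{\tau,1},\dots,x_{\tau,D}$ of $\RR^D$ inside $\PP_0$, so
that no denominator vanishes on any selection
$p(\tau)=x_{\tau,q_\tau}$. This is possible, since it asks for finitely
many non-zero polynomial functions on the irreducible set
$\PP_0^{2LD}$ not to vanish.

A selection consists of a past $w\in Q^L$ and a future $v\in Q^L$. Let
$\mathbf H$ be the matrix whose block $(v,w)$ is the truncated $H$
evaluated at this selection. Its entries are $S(\xi\eta)$, where $\xi$
and $\eta$ run, with repetitions, through bases of
$T_1\oplus\dots\oplus T_L$. So $\mathbf H$ has the same rank as the
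part of $H_f$ indexed by words of length at most $L$.

By \eqref{eq:lu}, $\mathbf H$ is a sum of $\mu$ matrices. In the $l$th
one, fix the last $j_l$ letters of $w$ and the first $i_l$ letters of
$v$. Then $\lambda_l$ depends only on $v$ and $\omega_l$ only on $w$,
so the corresponding sub-matrix has rank at most one. The $l$th matrix
therefore has rank at most $D^{i_l+j_l}$. Now use \eqref{eq:cs} and let
$L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}, part 1]
Only the bound needs proof. We may take $M=I$, since a change of basis
of $\RR^D$ preserves $n(f)$. We may also take $r=1$, by treating the
outputs separately.

Let $K=\RR(z)$, let $\phi^k$ be the $k$th iterate of $\phi$, and let
$\sigma(g)=g\circ\phi$. This is an injective endomorphism of $K$. For
$w=q_0\cdots q_{k-1}$ put
\[ \psi^w(z)=\prod_{\tau<k}\phi^\tau(z)^{q_\tau-1}. \]
For $w\in Q^k$ these polynomials have distinct degrees below
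$(\deg\phi)^k$. Hence they are linearly independent over $\sigma^kK$.

Put $\hat p(\tau)=\psi(\phi^\tau(z))$ and $h(t,s)=S(\hat p[s,t])$, so
that $\sigma h(t,s)=h(t+1,s+1)$. The matrix
$H^c=[h(t,s)]_{t\ge c>s\ge0}$ has rank at most $\nu$ over $K$. Indeed,
by Lemma \ref{lem:ltv} its minors of size $\nu+1$ vanish at the
infinitely many points $\theta(\tau)$.

Some block column $s_0$ of $H^{\nu+1}$ is therefore a combination of
those with $s>s_0$. All entries involved lie in $\sigma^{s_0}K$, so the
coefficients can be chosen there. With $j=\nu+1-s_0$, we obtain
matrices $E_l$ over $K$ such that
\[ h(t,0)=\sum_{0<l<j}h(t,l)E_l,\qquad t\ge j. \]
Applying the powers of $\sigma$ shows that for each $c\ge\nu$ the block
columns $c-\nu\le s<c$ span all columns of $H^c$.

The rows $t=\nu,\dots,2\nu$ of $H^\nu$ are dependent. So there are
$\ell\le2\nu$ and $a_t\in K$, with $a_\ell\ne0$, such that
$\sum_{t=\nu}^{\ell}a_th(t,s)=0$ for $0\le s<\nu$. Apply $\sigma^k$,
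$k\ge1$. The resulting relation holds on the spanning columns of
$H^{\nu+k}$, and hence on its column $s=0$. Expanding the first $k$
factors gives
\[ \sum_{w\in Q^k}\psi^w\,\sigma^k\Big(\sum_{t=\nu}^{\ell}
a_tS(e_w\hat p[0,t])\Big)=0 . \]
By independence of the $\psi^w$,
\begin{equation}\label{eq:rec}
\sum_{t=\nu}^{\ell}a_tS(\xi\,\hat p[0,t])=0\qquad
\text{for all }\xi\in T_+.
\end{equation}

We finish with an observation space argument, as in \cite{Son79,PMT}.
A linear combination of columns of $H_f$ has the form
$Y(v)=\sum_iS(\xi_ie_v)u_i$, with $\xi_i\in T_+$ and $u_i\in\RR^m$.
Suppose that $Y(v)=0$ for $1\le|v|\le\ell$. Then \eqref{eq:rec} gives
$a_\ell\sum_{|v|=\ell+1}Y(v)\psi^v=0$, so $Y(v)=0$ for $|v|=\ell+1$.
Applying the same argument to the $\xi_ie_w$, by induction on $|w|$,
we get $Y=0$. Hence $n(f)\le D+\dots+D^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dim}, part 4, and Theorem
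\ref{th:one}, part 2]
Let $\delta_1,\dots,\delta_\nu$ be the unit vectors of $\RR^\nu$, and
let $Z=\sum_{i<\nu}\delta_{i+1}\delta_i^T$. Consider the LTV system
\[ \hat A(\tau)=Z+\varepsilon Z^T+\omega(\tau)\delta_\nu\delta_\nu^T,
\quad \hat B=\delta_1,\quad \hat C=\delta_1^T, \]
where $\omega(\tau)$ is a scalar which is zero for $\tau<\nu$.

Its impulse response $h_\varepsilon(t,s)$ is a sum over the walks of
length $t-s-1$ on $\{1,\dots,\nu\}$ from $1$ to $1$. A step up has
weight $1$, a step down has weight $\varepsilon$, and a loop at $\nu$
at time $\tau$ has weight $\omega(\tau)$. Such a loop can occur only
for $s+\nu\le\tau\le t-\nu$. Counting the steps down gives
\begin{equation}\label{eq:lead}
h_\varepsilon(4\nu-1,0)=\varepsilon^{\nu-1}F+O(\varepsilon^\nu),
\quad F=\prod_{\tau=\nu}^{3\nu-1}\omega(\tau).
\end{equation}
In both cases below, $h_\varepsilon$ defines a \textbf{GCR}. Take the
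sub-matrix of $H_f$ with $|v|=|w|=2\nu$ and divide it by
$\varepsilon^{\nu-1}$. By \eqref{eq:lead} it converges to the
coefficient matrix of $F$ as $\varepsilon\to0$. So for small
$\varepsilon\ne0$, $n(f)$ is at least the rank of that matrix.

\emph{Theorem \ref{th:dim}, part 4.}
For $p(\tau)=\psi(\theta_\tau)$ put
\[ \omega(\tau)=\sum_{0\le l<\lceil D/2\rceil}
(\theta_{\tau-\nu}\theta_{\tau+\nu})^l . \]
Each $\theta_\tau$ occurs in at most two loop weights. So
$h_\varepsilon(t,s)$ is a polynomial in $\theta_s,\dots,\theta_t$ of
degree at most $D-1$ in each variable, with coefficients depending only
on $t-s$. It thus defines a \textbf{GCR}, and $\nu(f)\le\nu$. The
coefficient matrix of
$F=\prod_{\tau<2\nu}\sum_l(\theta_\tau\theta_{\tau+2\nu})^l$ is a
Kronecker product of $2\nu$ matrices of rank $\lceil D/2\rceil$.

\emph{Theorem \ref{th:one}, part 2.}
Take $M=I$ as before. Let $\phi$ be the Chebyshev polynomial of degree
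$D$, so that $\phi(1)=1$ and $\phi'(1)=D^2$. Put $N=D^{2\nu}$, and let
$\omega(\tau)$ be the value of the polynomial $((\phi(z)-1)/(z-1))^N$
at $\theta(\tau-\nu)$. Then $h_\varepsilon(t,s)$ is a polynomial in
$\theta(s)$. It is constant for $t-s<2\nu$, and otherwise its degree is
at most $N(D^{t-s-2\nu+1}-1)<D^{t-s+1}$. The $\psi^w$ with $w\in Q^k$
form a basis of the polynomials of degree below $D^k$. Expanding in
these bases defines a \textbf{GCR}, which the LTV system realizes along
$p$.

Put $\Phi=\phi^{2\nu}$, which has degree $N$, and $g=(\Phi-1)/(z-1)$.
The product in \eqref{eq:lead} telescopes to $F=g^N$. If its
coefficient matrix has rank $n'$, then
\[ F=\sum_{i=1}^{n'}a_i(z)b_i(\Phi),\qquad \deg a_i<N. \]
Let $\Lambda:\RR[z]\to\RR[\Phi]$ be the coefficient of $z^{N-1}$ in the
$\RR[\Phi]$-basis $1,z,\dots,z^{N-1}$. It sends polynomials of degree
at most $2N-2$ to constants. So the $N$ polynomials
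\[ \Lambda((z-1)^lF)=(\Phi-1)^l\Lambda(g^{N-l}),\qquad0\le l<N, \]
lie in the real span of the $b_i(\Phi)$.

Modulo $\Phi-1$ we have $g^{N-l}\equiv g(1)^{N-l-1}g$. Here
$g(1)=\Phi'(1)\ne0$, and $\Lambda(g)$ is a non-zero constant because
$\deg g=N-1$. Hence the $l$th polynomial, as a polynomial in $\Phi$,
vanishes to order exactly $l$ at $1$. The $N$ polynomials are therefore
independent, and $n'\ge N$.
\end{proof}

\end{document}
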